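\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\bf Computational Limits of the Occam Factor for Random Graphs: Rank-1 and Rank-$d$ Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately Bayesian evidence can be computed, in the worst case over graphs on $n$ vertices, for random dot product graphs (RDPGs) and for stochastic blockmodels with known membership and unrestricted number of blocks. At rank 1, exact evaluation is \#P-hard for every beta prior with rational parameters, although the $\text{Beta}(2,1)$ prior of Wang, Pisano and Priebe admits a fully polynomial randomized approximation scheme. For fixed rank $d\ge2$ we allow any prior on the nonnegative part of the unit ball whose density is bounded below. It is then NP-hard to approximate the log-evidence within $n^{2-\delta}$, for every $\delta>0$. Under the randomized exponential time hypothesis, the smallest error attainable in randomized polynomial time is $n^2/\log n$, up to powers of $\log\log n$. The lower bounds also hold for the maximized RDPG log-likelihood. At these ranks it is NP-hard to choose between two given memberships even when the Bayes factor favors one of them by $\exp(n^{2-\delta})$.
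\end{abstract}

\section{Introduction}

Statistical analysis of a network usually starts from a model for its matrix of edge probabilities. The Erd\H{o}s--R\'enyi (ER) model, the stochastic blockmodel (SBM) and the random dot product graph (RDPG) impose progressively less structure on this matrix (Athreya et al., 2018). The analyst must decide how much structure the data support.

Wang, Pisano and Priebe (2023) make this decision by computing each model's evidence directly from the graph. They obtain exact formulas for the ER and independent edge models, and a Laplace approximation for the rank-1 SBM. They then propose to fill the remaining ``complexity gap'' between these models. Two of their stated aims are the exact evidence of the rank-1 RDPG, and Monte Carlo approximations for SBMs of rank $d\ge2$ under a prior given in polar coordinates.

This article shows how far that program can go if its algorithms must be efficient on every graph. The first aim is \#P-hard, but it can be met to any relative accuracy. For the second, when the number of blocks may grow, the best possible error is within roughly a factor $\log n$ of the trivial error $n^2$. Table \ref{tab} summarizes the results.

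Section 2 defines the evidence and relates it to the best fit. Section 3.1 treats rank 1, and Section 3.2 gives nearly matching upper and lower bounds at higher rank. Section 3.3 shows that model selection itself is hard, and Section 3.4 shows that hardness persists near the ER model. We discuss limitations in Section 4. All proofs are in the Appendix.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
 & Randomized polynomial time & Hard\\ \hline
$d=1$ & error $n^{-c}$, any fixed $c$ & exact evidence (\#P-hard)\\[2pt]
$d\ge2$ & error $O\big(n^2(\log\log n)^2/\log n\big)$ & error $n^{2-\delta}$ (NP-hard)\\
 & & error $n^2/\big(\log n\,(\log\log n)^{C}\big)$ (under rETH)
\end{tabular}
\caption{Worst-case additive error in the log-evidence. The prior is $\text{Beta}(2,1)$ for $d=1$ and has density bounded below for fixed $d\ge2$. The hypothesis rETH is stated in Section 2.2.}
\label{tab}
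\end{table}

\section{Evidence and Fit}

\subsection{Evidence for a Rank-$d$ SBM with Known Membership}

Let $A$ be the adjacency matrix of an undirected graph on $n$ vertices, with self-loops permitted. (Wang et al.\ write $n_v$ for our $n$.) Let $z$ map $[n]$ onto $[K]$. Each block has a latent position in
\[
\X_d=\{x\in[0,\infty)^d:|x|\le1\},
\]
drawn independently from a fixed prior $\rho$. Put $\ell(w,p)=w\log p+(1-w)\log(1-p)$, with $0\log0=0$. The evidence is
\[
E_d(A,z)=\int_{\X_d^K}\exp\Big(\sum_{i\le j}\ell\big(A_{ij},\ip{x_{z_i}}{x_{z_j}}\big)\Big)\prod_{a=1}^K\rho(dx_a).
\]
When every vertex is its own block, this is the RDPG evidence, which we write $E_d(A)$.

We call $\rho$ \emph{regular} if it has a density bounded below by a positive constant on $\X_d$. The rank-2 prior proposed by Wang et al.\ has uniform squared radius and uniform angle. It is the uniform distribution on $\X_2$, and so it is regular.

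Let $W_{ab}$ be the mean of $A_{ij}$ over ordered pairs with $z_i=a$ and $z_j=b$. Define
\[
\Phi(x_1,\dots,x_n)=\frac1{n^2}\sum_{i,j}\ell\big(W_{z_iz_j},\ip{x_i}{x_j}\big),\qquad \Phi^*=\max_{\X_d^n}\Phi .
\]
Since $\ell$ is concave in $p$, averaging the positions within each block cannot decrease $\Phi$. The maximum is therefore attained by positions that are constant on blocks.

\begin{theorem}\label{fit}
Fix $d$ and a regular prior. Uniformly in $A$ and $z$,
\[
\tfrac12n^2\Phi^*-O(n\log n)\le\log E_d(A,z)\le\tfrac12n^2\Phi^*.
\]
\end{theorem}

The proof, in Appendix A.1, uses the shrinkage argument of Blum and Kalai (1999).

\subsection{Computational Hypotheses}

Randomized algorithms are required to succeed with probability at least $3/4$ on every input. The randomized exponential time hypothesis (rETH) rules out a randomized algorithm that decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$. Measuring size by clauses is justified by the sparsification lemma of Impagliazzo, Paturi and Zane (2001). The analogous hypothesis for deterministic counting is \#ETH.

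We use two known facts. Write $\mc(H)$ for the size of a maximum cut of $H$.

\begin{enumerate}
\item[(F1)] Counting perfect matchings in a simple graph on $k$ vertices is \#P-hard (Valiant, 1979a). Under \#ETH it cannot be done in time $2^{o(k)}$ (Curticapean, 2018, Theorem 1.1).
\item[(F2)] There are constants $\Delta,\gamma,c>0$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula with $N$ clauses, $N$ large, it returns a multigraph $H$ of maximum degree at most $\Delta$ on $k\le N(\log N)^c$ vertices, and an integer $j$ between $0$ and the number of edges. If the formula is satisfiable, then $\mc(H)\ge j+\gamma k$. Otherwise $\mc(H)\le j-\gamma k$.
\end{enumerate}

Fact (F2) combines the quasi-linear PCP theorem (Dinur, 2007) with the linear-size reductions of Papadimitriou and Yannakakis (1991). By taking disjoint copies we may assume $k\ge N$.

\section{Computing Evidence for Random Graphs}

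Bannister, Devanny and Eppstein (2014) proved hardness for exponential random graph models, where the likelihood itself has an intractable normalizing constant. Our likelihood is an explicit product. Hardness at fixed rank is known for weighted low-rank approximation (Gillis and Glineur, 2011) and for maximum likelihood in topic models (Arora, Ge and Moitra, 2012). In our problem the matrix is symmetric and binary, and every entry is observed with equal weight. On the statistical side, Wu and Xie (2025) replace the RDPG likelihood by a tractable surrogate, and Metodiev et al.\ (2026) estimate blockmodel evidence by simulation. We know of no earlier worst-case lower bound for the RDPG likelihood or evidence at fixed rank.

\subsection{Exact and Approximate Evidence for Rank-1 Models}

\begin{theorem}\label{exact}
Let $\rho=\text{Beta}(\alpha,\beta)$ for fixed positive rationals $\alpha,\beta$.
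\begin{enumerate}
\item[(i)] $E_1(A,z)$ is rational and can be computed exactly in time $n^{O(K)}$.
\item[(ii)] Computing the RDPG evidence $E_1(A)$ exactly is \#P-hard under polynomial-time Turing reductions.
\item[(iii)] If $\beta=1$ and \#ETH holds, then $E_1(A,z)$ cannot be computed exactly in time $2^{o(K)}n^{O(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.2. Part (i) is term-by-term integration, as in Lin, Sturmfels and Xu (2009). The other parts use interpolation, a technique due to Valiant (1979b). We add vertices adjacent to everything and find that the normalized evidence is a rational function of their number. At one negative argument, this function equals a value of the matching polynomial of the complement graph.

\begin{theorem}\label{fpras}
Let $\rho=\text{Beta}(2,1)$. A randomized algorithm estimates $E_1(A,z)$ within a factor $1\pm\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, for every $A$ and every $z$.
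\end{theorem}

Appendix A.3 proves this by writing the evidence as the volume of a polytope. Unlike the Bernstein--von Mises argument of Wang et al., it needs no assumption on block sizes, so it covers the rank-1 RDPG.

\subsection{Approximate Evidence for Rank-$d$ Models}

\begin{theorem}\label{upper}
Fix $d\ge2$ and a regular prior. For $0<\varepsilon\le1/2$, a randomized algorithm estimates $\log E_d(A,z)$ within $\varepsilon n^2+O(n\log n)$ in time
\[
n^{O(1)}\exp\big(O(\varepsilon^{-1}\log^2(1/\varepsilon))\big).
\]
In particular, error $O\big(n^2(\log\log n)^2/\log n\big)$ is attainable in randomized polynomial time.
\end{theorem}

General schemes for dense constraint satisfaction, surveyed by Manurangsi and Raghavendra (2017), have $\varepsilon^{-2}$ in the exponent. They would give an error of about $n^2/\sqrt{\log n}$. Our proof, in Appendix A.4, subsamples the vertices (Alon et al., 2003) and applies correlation rounding (Barak, Raghavendra and Steurer, 2011; Raghavendra and Tan, 2012). That method has also been used for free energies (Jain, Koehler and Risteski, 2019) and entrywise low-rank approximation (Anderson, Bakshi and Hopkins, 2026). Like Manurangsi and Raghavendra, we work directly with relative entropy when rounding. Because an edge probability is linear in each position, our loss is a mutual information instead of its square root.

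Our main result is that Theorem \ref{upper} is nearly optimal.

\begin{theorem}\label{lower}
Fix $d\ge2$ and a regular prior. There is a constant $C$ such that the following hold for the RDPG log-evidence $\log E_d(A)$.
\begin{enumerate}
\item[(i)] For every $\delta>0$, it is NP-hard to approximate within $n^{2-\delta}$.
\item[(ii)] Under rETH, no randomized polynomial-time algorithm approximates it within $n^2/\big(\log n\,(\log\log n)^C\big)$.
\item[(iii)] Under rETH, no randomized algorithm, given $\varepsilon$, approximates it within $\varepsilon n^2+O(n\log n)$ in time $n^{O(1)}\exp\big(\varepsilon^{-1}/\log^C(1/\varepsilon)\big)$.
\end{enumerate}
The same statements hold for the log-likelihood maximized over all $X\in\mathbb R^{n\times d}$ with $XX^\top\in[0,1]^{n\times n}$.
\end{theorem}

The proof is in Appendices A.5 and A.8. At rank 2 the hard graphs are nearly complete. Their fitted positions crowd near one point of the unit circle, and each missing edge pushes its endpoints apart. We arrange these repulsions so that every vertex of a Max-Cut instance chooses one side of that point. An instance on $k$ vertices changes the log-evidence by order $n^2/k$, which is the scale needed to match Theorem \ref{upper}.

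\subsection{Model Selection Between Two Memberships}

Selection requires only the sign of a log Bayes factor. For example, the connectome analysis of Wang et al.\ compares a white/gray partition with a left/right partition. At rank 1, Theorem \ref{fpras} settles such a comparison whenever one side is favored by a factor of $1+1/n$. At higher rank even an overwhelming margin does not help.

\begin{theorem}\label{select}
Fix $d\ge2$, a regular prior and $\delta>0$. Given $A$ and two memberships $z,z'$ with the same block sizes, it is NP-hard to distinguish
\[
\frac{E_d(A,z)}{E_d(A,z')}\ge\exp(n^{2-\delta})\qquad\text{from}\qquad\frac{E_d(A,z)}{E_d(A,z')}\le\exp(-n^{2-\delta}).
\]
\end{theorem}

The proof is in Appendix A.6.

\subsection{Blockmodels Near the Erd\H{o}s--R\'enyi Model}

The preceding examples have block densities at or near $0$ and $1$. A different construction, given in Appendix A.7, shows that NP-hardness does not depend on this.

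\begin{theorem}\label{near}
Fix $d\ge2$, a regular prior, $\delta>0$, and a rational $p\in(0,1)$ with $p\ne1/2$. It is NP-hard to approximate $\log E_d(A,z)$ within $n^{2-\delta}$ even when the blocks have equal sizes and $|W_{ab}-p|\le\delta$ for all $a,b$.
\end{theorem}

In this regime the second-order approximation to the likelihood is maximized by a spectral embedding. Our examples have many tied spectral embeddings, and the third-order term that chooses among them computes an independence number.

\section{Discussion}

For the priors considered here, the computational boundary of the Occam paradigm lies between ranks 1 and 2. The obstruction is different on the two sides. At rank 1 only exact integration is hard. At higher rank, Theorem \ref{fit} shows that the whole Occam penalty is $O(n\log n)$, far below the unavoidable error. There the difficulty is in finding the best fit, so neither a better sampler nor a different regular prior can remove it.

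These are worst-case results, and the number of blocks in the hard instances grows with $n$. They do not exclude accurate computation for fixed $K$, or for typical graphs from a correctly specified model. We have also not treated evidence summed over unknown memberships. Finally, Theorems \ref{upper} and \ref{lower} leave a gap of a power of $\log\log n$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237.

Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. \emph{J. Comput. System Sci.} 67.

Anderson, P., Bakshi, A. and Hopkins, S. (2026). Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.

Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. \emph{FOCS}.

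Athreya, A. et al. (2018). Statistical inference on random dot product graphs: a survey. \emph{JMLR} 18.

Bannister, M., Devanny, W. and Eppstein, D. (2014). ERGMs are hard. arXiv:1412.1787.

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning} 35.

Curticapean, R. (2018). Block interpolation: a framework for tight exponential-time counting complexity. \emph{Inform. and Comput.} 261. arXiv:1511.02910.

Dinur, I. (2007). The PCP theorem by gap amplification. \emph{J. ACM} 54.

Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38.

Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.} 32.

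Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding. \emph{STOC}.

Lin, S., Sturmfels, B. and Xu, Z. (2009). Marginal likelihood integrals for mixtures of independence models. \emph{JMLR} 10.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}. arXiv:1607.02986.

Metodiev, M., Perrot-Dock\`es, M., Fouetillou, G., Latouche, P. and Raftery, A. (2026). Simulation-consistent estimation of the marginal likelihood for block models. arXiv:2607.23998.

Motzkin, T. and Straus, E. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17.

Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43.

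Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Valiant, L. (1979a). The complexity of computing the permanent. \emph{Theoret. Comput. Sci.} 8.

Valiant, L. (1979b). The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8.

Wang, T., Pisano, Z. and Priebe, C. (2023). Occam factor for random graphs: Erd\"os-R\'enyi, independent edge, and rank-1 stochastic blockmodel. arXiv:2305.06465.

Wu, D. and Xie, F. (2025). Statistical inference of random graphs with a surrogate likelihood function. \emph{JMLR} 26.
\par}

\appendix
\section{Proofs of Theorems}

Throughout we may assume $\delta<1$.

\subsection{Proof of Theorem \ref{fit}}

For $0<\eta\le1/2$ and $x\in\X_d$, define
\[
N_\eta(x)=(1-\eta)x+\eta\big[\tfrac1{4d},\tfrac1{2d}\big]^d,\qquad
\X^\eta=\big\{y:\min_iy_i\ge\tfrac\eta{4d},\ |y|\le1-\tfrac\eta2\big\}.
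\]
The set $\X^\eta$ is convex, and $N_\eta(x)\subset\X^\eta\subset\X_d$.

Both $\ip xy$ and $1-\ip xy$ are nonnegative on $\X_d^2$ and affine in each argument. Replacing $(x,y)$ by $(x',y')\in N_\eta(x)\times N_\eta(y)$ therefore preserves at least a fraction $(1-\eta)^2$ of each. Hence
\begin{equation}\label{shrink}
\ell(w,\ip{x'}{y'})\ge\ell(w,\ip xy)-4\eta .
\end{equation}
On $\X^\eta\times\X^\eta$ both functions are at least $\eta^2/(16d)$, so there
\begin{equation}\label{bounded}
-B\le\ell\le0,\qquad B=\log(16d/\eta^2).
\end{equation}

For positions constant on blocks, the log-likelihood equals $\frac12n^2\Phi+\frac12\sum_i\ell(A_{ii},|x_{z_i}|^2)$. This gives the upper bound. For the lower bound, take a block-constant maximizer $x^*$, set $\eta=1/n$, and integrate only over $\prod_aN_\eta(x_a^*)$. By regularity this set has prior mass $\exp(-O(K\log n))$. On it, \eqref{shrink} and \eqref{bounded} bound the log-likelihood below by $\frac12n^2\Phi^*-2n-nB/2$. \qed

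\subsection{Proof of Theorem \ref{exact}}

The prior moments $\mu_r=\prod_{i=0}^{r-1}(\alpha+i)/(\alpha+\beta+i)$ are rational. The likelihood is a polynomial in $K$ variables of degree at most $n(n+1)$, with integer coefficients of $O(n^2)$ bits. Expanding and integrating it proves (i).

Let $H$ be a simple graph on $[k]$, identified with its edge set. For $t\ge1$, let $A_t$ be the graph on $n=k+t$ vertices that has all loops and all edges except those of $H$. Expanding $\prod_{ij\in H}(1-x_ix_j)$ gives
\[
E_1(A_t)=\mu_{n+1}^t\sum_{F\subseteq H}(-1)^{|H|-|F|}\prod_{i=1}^k\mu_{n+1-\deg_F(i)} .
\]
Define rational functions
\[
\phi_0(u)=u-1,\qquad \phi_r(u)=(u+\beta-1)\prod_{i=2}^r\frac{u+\beta-i}{u-i}\quad(r\ge1),
\]
\[
R_H(u)=\sum_{F\subseteq H}(-1)^{|F|}\prod_{i=1}^k\phi_{\deg_F(i)}(u).
\]
At $u=\alpha+n+1$ we have $\mu_{n+1-r}/\mu_{n+1}=\phi_r(u)/(u-1)$. Thus
\[
E_1(A_t)=(-1)^{|H|}\mu_{n+1}^n(u-1)^{-k}R_H(u).
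\]
The function $R_H(u)\prod_{i=2}^k(u-i)^k$ is a polynomial of degree at most $k^2$. The evidences for $t=1,\dots,k^2+1$ therefore determine $R_H$ in polynomial time.

Now evaluate at $u=2-\beta$, which is not a pole. There $\phi_0=1-\beta$, $\phi_1=1$, and $\phi_r=0$ for $r\ge2$. Only matchings survive, so
\[
R_H(2-\beta)=m_H(1-\beta),\qquad m_H(y)=\sum_{F\text{ a matching}}(-1)^{|F|}y^{k-2|F|}.
\]
If $\beta=1$, the absolute value of this number counts the perfect matchings of $H$.

If $\beta\ne1$, put $y=1-\beta$ and form $H_s$ by attaching $s$ leaves to every vertex of $H$. A vertex left unmatched in $H$ either stays unmatched or takes one of its leaves, so $m_{H_s}(y)=y^{ks}m_H(y-s/y)$. The values for $s=0,\dots,k$ determine $m_H$, and hence $m_H(0)$. With (F1), this proves (ii).

For (iii), put the $t$ added vertices in a single block and keep the others as singletons. This only replaces the known factor $\mu_{n+1}^t$ by $\mu_{t(n+1)}$. Every query now has $K=k+1$ and $n=O(k^2)$, so (F1) applies. \qed

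\subsection{Proof of Theorem \ref{fpras}}

Take $D=K+\binom{n+1}2$ independent standard exponential variables $U_a$ ($a\in[K]$) and $V_{ij}$ ($i\le j$). Then $x_a=e^{-U_a/2}$ has the $\text{Beta}(2,1)$ law. Join $i$ and $j$ when $V_{ij}\ge(U_{z_i}+U_{z_j})/2$. Given $U$, these events are independent and have probabilities $x_{z_i}x_{z_j}$.

Up to a null set, the event that this graph equals $A$ is a polyhedral cone in $[0,\infty)^D$. Let $\mathcal P$ be the part of the cone where the coordinates sum to at most $1$. By homogeneity,
\[
E_1(A,z)=\operatorname{vol}(\mathcal P)\int_0^\infty e^{-t}Dt^{D-1}\,dt=D!\,\operatorname{vol}(\mathcal P).
\]
Consider the point with $U_a=2$ and $V_{ij}=1+2A_{ij}$. The cone contains the ball of radius $1/4$ about it. Dividing by $4D$ gives an explicit ball of radius $1/(16D)$ inside $\mathcal P$, and $\mathcal P$ lies in the unit ball.

Dyer, Frieze and Kannan (1991) estimate the volume of a convex body within a factor $1\pm\varepsilon$, given a membership test and inner and outer balls. Their randomized algorithm takes time polynomial in the dimension, the input size and $1/\varepsilon$. Apply it to $\mathcal P$. \qed

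\subsection{Proof of Theorem \ref{upper}}

Put $\eta=\varepsilon/5$ and $Q=\X^\eta\cap\frac\eta{4d}\mathbb Z^d$. Every $N_\eta(x)$ meets $Q$, and $q=|Q|\le(4d/\eta)^d$. With $B$ as in \eqref{bounded}, set
\[
r=\lceil\eta^{-1}\log q\rceil,\qquad R=\lceil2B^2\eta^{-2}\log q\rceil,\qquad s=R^2+R.
\]
Draw vertices $v_1,\dots,v_s$ independently and uniformly, and define
\[
\Phi_s(x_1,\dots,x_s)=\frac1{s(s-1)}\sum_{a\ne b}\ell\big(W_{z_{v_a}z_{v_b}},\ip{x_a}{x_b}\big),\qquad T=\max_{Q^s}\Phi_s.
\]
We write $\Ent$ for entropy and $I$ for mutual information.

\medskip\noindent\emph{Sampling.} Rounding a maximizer of $\Phi$ into $Q$ and using \eqref{shrink} gives $\mathbb ET\ge\Phi^*-4\eta$.

For the reverse inequality, let $\xi$ be a uniformly chosen maximizer of $\Phi_s$ in $Q^s$. The pairs $Y_a=(v_a,\xi_a)$ are exchangeable. For $0\le t\le R$, put
\[
g_t=\Ent(\xi_{t+1}\mid v_{t+1},Y_{\le t})\in[0,\log q],\qquad J_t=I(v_{t+1};Y_{\le t}).
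\]
Since the $v_a$ are independent,
\[
(s-t)J_t\le I(v_{>t};Y_{\le t})=I(v_{>t};\xi_{\le t}\mid v_{\le t})\le t\log q,
\]
so $J_t\le(\log q)/R$. Choose $t<R$ with $g_t-g_{t+1}\le(\log q)/R$.

Given $Y_{\le t}$, let $\nu$ be the law that draws $v$ uniformly and then draws a position from the conditional law of $\xi_{t+1}$ given $v_{t+1}=v$ (chosen arbitrarily where undefined). By the chain rule, the expected relative entropy of the conditional law of $(Y_{t+1},Y_{t+2})$ from $\nu\otimes\nu$ is
\[
2(\log n+g_t)-\Ent(Y_{t+1},Y_{t+2}\mid Y_{\le t})=J_t+J_{t+1}+g_t-g_{t+1}\le\frac{3\log q}R.
\]
Under $\nu\otimes\nu$ the mean of $\ell$ is at most $\Phi^*$, by Jensen's inequality applied with the mean position of each vertex. Under the true law its mean is $\mathbb ET$. Pinsker's inequality gives
\[
\mathbb ET\le\Phi^*+B\sqrt{3\log q/(2R)}\le\Phi^*+\eta.
\]
Changing one $v_a$ changes $T$ by at most $2B/s$, so the Efron--Stein inequality gives $\operatorname{var}T\le B^2/s\le\eta^2/4$. With probability at least $3/4$,
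\begin{equation}\label{sample}
\Phi^*-5\eta\le T\le\Phi^*+2\eta.
\end{equation}

\noindent\emph{Relaxation.} Fix the sample. Consider families of distributions on $Q^S$, one for each $S\subset[s]$ with $|S|\le r+1$, that have consistent marginals. Each term of $\Phi_s$ has a well-defined mean under such a family. Let $\Lambda$ be the largest resulting value of $\Phi_s$. This is a linear program of size $(sq)^{O(r)}$, and $\Lambda\ge T$.

Suppose $\xi,\xi'$ are jointly distributed in $Q$ with means $\bar x,\bar x'$. Let $f(x,y)$ be either $\ip xy$ or $1-\ip xy$. The mean of $f$ under the product of the marginals is $f(\bar x,\bar x')$. The Gibbs variational inequality therefore gives $\mathbb E\log f(\xi,\xi')\le\log f(\bar x,\bar x')+I(\xi;\xi')$, and hence
\begin{equation}\label{decouple}
\mathbb E\,\ell(w,\ip\xi{\xi'})\le\ell(w,\ip{\bar x}{\bar x'})+I(\xi;\xi').
\end{equation}

Take an optimal family and uniformly random distinct indices $a_1,\dots,a_{r+1}$. Let $h_t$ be $\Ent(\xi_{a_{t+1}}\mid\xi_{a_1},\dots,\xi_{a_t})$, averaged over the indices. Some $t<r$ has $h_t-h_{t+1}\le(\log q)/r\le\eta$. By symmetry, this difference is the average conditional mutual information of $\xi_{a_{t+1}}$ and $\xi_{a_{t+2}}$.

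Condition on the first $t$ indices and their positions, and apply \eqref{decouple}. The conditional means form a point of $(\X^\eta)^s$. At most a fraction $2r/s$ of pairs meet the conditioning set. Using \eqref{bounded} and then \eqref{shrink},
\[
\Lambda\le\max_{\X_d^s}\Phi_s+\eta+2rB/s\le T+6\eta .
\]
With \eqref{sample}, this gives $|\Lambda-\Phi^*|\le8\eta$. Rounding the coefficients of the program adds at most $\eta$. By Theorem \ref{fit}, the output $n^2\Lambda/2$ has the required accuracy.

Finally, $r\log(sq)=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. This is $O(\log n)$ when $\varepsilon=(\log\log n)^2/\log n$. \qed

\subsection{Proof of Theorem \ref{lower}}

Take $H$ and $j$ from (F2), and apply the construction of Appendix A.8 with $\theta=1$. The matrix $W$ is then binary. Replace each type $a$ by $mw_a$ vertices, and set $A_{ii'}=W_{ab}$ whenever $i$ has type $a$ and $i'$ has type $b$. The graph has $n=(2d-3)Mm\asymp km$ vertices.

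Averaging positions within types and applying Theorem \ref{fit} gives
\[
\tfrac12m^2F_--O(n\log n)\le\log E_d(A)\le\text{maximized log-likelihood}\le\tfrac12m^2F_+.
\]
By the lemma in Appendix A.8, both middle quantities lie above $\frac12m^2(b_0+\kappa j)$ when the formula is satisfiable, and below it otherwise. The margin is $\Omega(n^2/k)$, provided $k\log n=o(n)$. Each of the following choices of $m$ meets this condition.

For (i), take $m=k^{\lceil2/\delta\rceil}$. The reduction takes polynomial time, and $n^{2-\delta}=o(n^2/k)$.

For (ii), take $C=c+2$ and $m=2^{\lceil k/(\log k)^{c+1}\rceil}$. The permitted error is then $O(n^2/(k\log k))$, while $n^{O(1)}=2^{o(N)}$. This contradicts rETH.

For (iii), take $m=k^2$ and let $\varepsilon$ be a sufficiently small constant multiple of $1/k$. The running time is again $2^{o(N)}$. \qed

\subsection{Proof of Theorem \ref{select}}

Take $H$ and $j$ from (F2). Build a multigraph $H'$ with the same numbers of vertices and edges, as follows. Spread $j$ edges evenly over the pairs $\{1,2\},\{3,4\},\dots$, and spread the remaining edges evenly as loops. Then $\mc(H')=j$, and $H'$ has maximum degree at most $4\Delta$.

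Apply Appendix A.8 to both graphs with degree bound $4\Delta$. This gives graphs $\Gamma,\Gamma'$ with the same values of $L$, $M$ and $S$. For each pair $(a,a')$ of main types, one from each construction, create $mw_aw_{a'}$ vertices. Between vertices labeled $(a,a')$ and $(b,b')$, let the adjacency entry be
\[
1-\Gamma_{ab}\Gamma'_{a'b'}.
\]
Add $d-2$ isolated cliques with loops, each on $2M^2m$ vertices. Let $z$ record the first label and $z'$ the second. Under both memberships, each added clique is one further block.

Under $z$, block $a$ has $Mmw_a$ vertices. The density between main blocks $a$ and $b$ is $1-\theta\Gamma_{ab}$, where $\theta=2S/M^2\asymp1/k$. The same holds for $z'$ and $\Gamma'$, with the same $\theta$. Theorem \ref{fit} and the lemma give
\[
\log\frac{E_d(A,z)}{E_d(A,z')}=\tfrac12(Mm)^2\theta\kappa\big(\mc(H)-j+\epsilon\big)+O(n\log n),\qquad|\epsilon|\le\gamma k/2.
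\]
The main term has magnitude $\Omega(n^2/k^2)$, and it is positive exactly when the formula is satisfiable. Take $m=k^{\lceil3/\delta\rceil}$. \qed

\subsection{Proof of Theorem \ref{near}}

Let $H$ be a cubic graph on $k$ vertices with adjacency matrix $A_H$. Its independence number $\iota(H)$ is NP-hard to compute (Alimonti and Kann, 2000). By the theorem of Motzkin and Straus (1965), $1/\iota(H)$ is the minimum of $\pi^\top(I+A_H)\pi$ over probability vectors $\pi$.

Use $K=2(k+d-2)$ blocks, indexed by $(v,\pm)$. Let $e_v$ and $f_v$ be the vectors equal to $(1,-1)/\sqrt2$ and $(1,1)/\sqrt2$ on the $v$th pair and zero elsewhere. Write $J$ for an all-ones matrix, and set
\[
\chi=\frac{2p-1}{6p^2(1-p)^2}\ne0,\qquad G=-\frac{\operatorname{sign}\chi}8\Big(I+A_H-\frac4kJ\Big).
\]
Then $G\mathbf 1=0$, and $G$ has operator norm at most $1/2$. Let $\omega=k^{-c_0}$ for a large integer $c_0$. Define $W=T+\omega\Pi+R$, where
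\[
T=pJ+2\omega\sum_{v>k}e_ve_v^\top,\qquad\Pi=\sum_{v\le k}e_ve_v^\top,\qquad R=\omega\sum_{v,v'\le k}G_{vv'}f_vf_{v'}^\top.
\]
These three matrices have orthogonal ranges. The matrix $T$ has rank $d-1$, and its nonzero eigenvalues are at least $2\omega$. Below, $\|\cdot\|$ is the Frobenius norm, and $O^*$ hides powers of $k$ that do not depend on $c_0$.

Maximizing $\Phi$ amounts to minimizing $D(P)=\sum_{a,b}[\ell(W_{ab},W_{ab})-\ell(W_{ab},P_{ab})]$ over Gram matrices of positions in $\X_d$. Write $W=pJ+\omega V$ and $P=pJ+\omega Q$. If $Q=O^*(1)$, Taylor expansion gives
\begin{equation}\label{taylor}
D(P)=\frac{\|W-P\|^2}{2p(1-p)}+\chi\omega^3\sum_{a,b}\big(V_{ab}^3-3V_{ab}Q_{ab}^2+2Q_{ab}^3\big)+O^*(\omega^4).
\end{equation}

For a unit vector $y=\sum_{v\le k}c_ve_v$, put $P_y=T+\omega yy^\top$ and $\pi_v=c_v^2$. The matrix $P_y$ is the Gram matrix of vectors within $O(\sqrt\omega)$ of $\sqrt{p/d}\,\mathbf 1$, so it is feasible. The value $m_0=\|W-P_y\|^2=(k-1)\omega^2+\|R\|^2$ does not depend on $y$. Also $\sum_ay_a^3=0$ and $\sum_{a,b}V_{ab}y_a^2y_b^2=\frac12\pi^\top G\pi$. Hence, for an efficiently computable $D_0$ that does not depend on $y$,
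\begin{equation}\label{cubic}
D(P_y)=D_0+\tfrac3{16}|\chi|\omega^3\,\pi^\top(I+A_H)\pi+O^*(\omega^4).
\end{equation}

Now let $P$ minimize $D$. Pinsker's inequality gives $\|W-P\|=O^*(\omega)$. So \eqref{taylor} applies, and it yields $\|W-P\|^2\le m_0+O^*(\omega^3)$.

Let $U$ be the orthogonal projection onto a $d$-dimensional space containing the range of $P$. Let $\Pi_T$ project onto the range of $T$, and put $\Pi_R=I-\Pi_T-\Pi$. Then $\tr(U\Pi)=1+\|(I-U)\Pi_T\|^2-\|U\Pi_R\|^2$, and so
\begin{align*}
\|W-P\|^2-m_0&=\|UW-P\|^2+\|(I-U)T\|^2-\omega^2\|(I-U)\Pi_T\|^2\\
&\qquad+\omega^2\|U\Pi_R\|^2-\|UR\|^2\\
&\ge\|UW-P\|^2+\tfrac34\|(I-U)T\|^2+\tfrac34\omega^2\|U\Pi_R\|^2.
\end{align*}
It follows that $(I-U)\Pi_T$, $U\Pi_R$ and $(I-\Pi)U\Pi$ are all $O^*(\omega^{1/2})$. It also follows that $P=T+\omega Y+O^*(\omega^{3/2})$, where $Y=\Pi U\Pi$.

The matrix $Y$ is positive semidefinite, with $\tr Y=1+O^*(\omega)$ and $\tr(Y-Y^2)=\|(I-\Pi)U\Pi\|^2=O^*(\omega)$. Its top eigenvalue is at least $\tr Y^2/\tr Y=1-O^*(\omega)$. Hence $Y=yy^\top+O^*(\omega)$ for a unit vector $y$ in the range of $\Pi$.

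Since $\|W-P\|^2\ge m_0$, equation \eqref{taylor} now gives $D(P)\ge D(P_y)-O^*(\omega^{7/2})$. With \eqref{cubic},
\[
\min D=D_0+\frac{3|\chi|\omega^3}{16\,\iota(H)}+O^*(\omega^{7/2}).
\]
Distinct values of $1/\iota(H)$ differ by at least $k^{-2}$. For large $c_0$, an approximation of $\Phi^*$ to a suitable inverse-polynomial accuracy therefore determines $\iota(H)$.

Give each block $m$ vertices, where $m$ is a multiple of the polynomially bounded common denominator of the entries of $W$. A symmetric binary $m\times m$ matrix can have any number of ones between $0$ and $m^2$, so the densities $W$ can be realized exactly. Taking $m$ polynomially large in $k$ and applying Theorem \ref{fit} completes the proof. \qed

\subsection{A Lemma used in A.5 and A.6}

Let $H$ be a multigraph with $k$ vertices, $e(H)$ edges and maximum degree at most $\Delta$. Loops are allowed and count twice toward the degree. Orient the edges arbitrarily, and fix a positive integer $L$.

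Each vertex $v$ gives two \emph{main types} $v^+,v^-$ of weight $L$. Each edge $e$ gives one main type of weight $1$. We write $w_a$ for the weight of type $a$. The total main weight is $M=2Lk+e(H)$.

Let $\Gamma$ be the graph on the main types with an edge $v^+v^-$ for every $v$, and with edges from $e$ to $v^+$ and to $v'^-$ for every $e=(v,v')$. Sums over $\Gamma$ count each edge once. Put
\[
S=\sum_{ab\in\Gamma}w_aw_b=L^2k+2Le(H).
\]
Add $d-2$ \emph{extra types}, each of weight $2M$.

For $\theta\in[k^{-2},1]$, set $W_{ab}=1-\theta\Gamma_{ab}$ on pairs of main types. Each extra type has density $1$ with itself and $0$ with every other type. Define
\[
F(x)=\sum_{a,b}w_aw_b\,\ell(W_{ab},P_{ab}),\qquad P_{ab}=\ip{x_a}{x_b},
\]
where the sum is over ordered pairs of types. Let $F_-$ be the maximum over positions in $\X_d$. Let $F_+\ge F_-$ be the maximum over positions in $\mathbb R^d$ with every $P_{ab}\in[0,1]$.

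\begin{lemma}
Fix $d\ge2$, $\Delta$ and $\gamma>0$. There are constants $L$ and $\kappa>0$, and an explicit function $b_0=b_0(k,e(H),\theta)$, such that for all large $k$, uniformly in $H$ and $\theta$,
\[
\big|F_\pm/\theta-b_0-\kappa\mc(H)\big|\le\kappa\gamma k/4.
\]
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: a local problem.} Let $\mathcal Z=\{\zeta=(\tau,\upsilon):\upsilon^2\le2\tau\}$, and put
\[
\psi(\zeta,\zeta')=\tau+\tau'-\upsilon\upsilon'\in[0,2(\tau+\tau')].
\]
For points $\zeta_a\in\mathcal Z$ indexed by the main types, write $\psi_{ab}=\psi(\zeta_a,\zeta_b)$ and
\[
\Psi(\zeta)=\sum_{ab\in\Gamma}w_aw_b\log\psi_{ab}-L\sum_aw_a\tau_a.
\]
Maximizing over the points $\zeta_e$ of the edge types leaves
\[
L^2\sum_vg(\zeta_{v^+},\zeta_{v^-})+L\sum_{e=(v,v')}h(\zeta_{v^+},\zeta_{v'^-}),
\]
where
\begin{align*}
g(\zeta,\zeta')&=\log\psi(\zeta,\zeta')-\tau-\tau',\\
h(\zeta,\zeta')&=\max_{\zeta''\in\mathcal Z}\big[\log\psi(\zeta'',\zeta)+\log\psi(\zeta'',\zeta')-\tau''\big].
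\end{align*}
The bracket tends to $-\infty$ as $\tau''\to\infty$, locally uniformly in $(\zeta,\zeta')$. So the maximum is attained, and $h$ is upper semicontinuous.

Let $o_\pm=(1/2,\pm1)$. We have $g\le\log(2(\tau+\tau'))-(\tau+\tau')\le g^*$, where $g^*=\log2-1$. The value $g^*$ is attained exactly at $(o_+,o_-)$ and $(o_-,o_+)$. Direct calculation gives
\[
h_0:=h(o_\pm,o_\mp)=2\log2-\tfrac32,\qquad h_1:=h(o_\pm,o_\pm)\ge2\log2-\tfrac12,
\]
where the second bound uses $\zeta''=o_\mp$.

For signs $\sigma_v$, put $\zeta_{v^+}=o_{\sigma_v}$ and $\zeta_{v^-}=o_{-\sigma_v}$. An edge then contributes $h_1$ if it is cut and $h_0$ otherwise. Thus $\Psi$ attains the value
\[
\Psi_0=L^2kg^*+Lh_0e(H)+L(h_1-h_0)\mc(H),
\]
using points from a fixed finite subset of $\mathcal Z$.

Let $\eta=\gamma/(4\Delta)$. We claim that for large $L$,
\begin{equation}\label{local}
\sup\Psi\le\Psi_0+L\eta\,e(H).
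\end{equation}
Given any $\zeta$ with $\Psi(\zeta)$ finite, put $D_v=g^*-g(\zeta_{v^+},\zeta_{v^-})\ge0$. Let $\sigma_v$ be the sign of $\upsilon_{v^+}$, with ties broken arbitrarily. Let $\hat h_e\in\{h_0,h_1\}$ be the contribution of $e$ under these signs.

Since $\log y\le y/2$, we have $\tau_{v^+}+\tau_{v^-}\le2D_v+2$. By compactness, a small $D_v$ forces $(\zeta_{v^+},\zeta_{v^-})$ close to $(o_{\sigma_v},o_{-\sigma_v})$. So there is a $\delta_0>0$, depending only on $\eta$, such that $h(\zeta_{v^+},\zeta_{v'^-})\le\hat h_e+\eta$ whenever $D_v+D_{v'}\le\delta_0$.

In all cases, the inequality $\log(2y)\le(y+1)/2$ gives
\[
h(\zeta_{v^+},\zeta_{v'^-})\le1+\tfrac12(\tau_{v^+}+\tau_{v'^-})\le\hat h_e+4+D_v+D_{v'}.
\]
Combining the two bounds,
\[
h(\zeta_{v^+},\zeta_{v'^-})\le\hat h_e+\eta+(1+4/\delta_0)(D_v+D_{v'}).
\]
Summing over edges proves \eqref{local} once $L\ge\Delta(1+4/\delta_0)$. Fix such an $L$, and put $\lambda=\theta L/M$.

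\medskip\noindent\emph{Step 2: a lower bound on $F_-$.} Take the configuration that attains $\Psi_0$. Place main type $a$ in the first two coordinates, at radius $1-\lambda(\tau_a-\upsilon_a^2/2)$ and angle $\pi/4+\sqrt\lambda\,\upsilon_a$. Place the extra types at the remaining standard basis vectors. For large $k$ all these positions lie in $\X_d$.

Every term involving an extra type vanishes. For main types, $1-P_{ab}=\lambda\psi_{ab}+O(\lambda^2)$, and $\psi_{ab}$ is bounded away from zero on $\Gamma$. Moreover,
\[
\sum_{a,b}w_aw_b\psi_{ab}=2M\sum_aw_a\tau_a-\Big(\sum_aw_a\upsilon_a\Big)^2\le2M\sum_aw_a\tau_a .
\]
Using $W_{ab}\log P_{ab}\ge\log P_{ab}$ and $\lambda M=\theta L$, we obtain
\begin{equation}\label{complete}
F_-\ge2\theta(S\log\lambda+\Psi_0)-O(\theta).
\end{equation}

\noindent\emph{Step 3: an upper bound on $F_+$.} Take a maximizer for $F_+$. By \eqref{complete}, $F_+\ge-O(\theta k\log k)$. All terms of $F$ are nonpositive, so each obeys the same lower bound. The positions $y_1,\dots,y_{d-2}$ of the extra types therefore have Gram matrix $I+O(k^{-1}\log k)\succeq I/2$.

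Let $r_a$ be the projection of a main position $x_a$ onto their span, with $r_a=0$ if $d=2$. Since all inner products lie in $[0,1]$,
\[
|r_a|^2\le2\sum_i\ip{x_a}{y_i}^2\le2\sum_i\ip{x_a}{y_i}.
\]
Use a bar for the weighted average over main types. The terms of $F$ that join main types to extra types sum to at most
\begin{equation}\label{cross}
-4M\sum_aw_a\sum_i\ip{x_a}{y_i}\le-2M^2\,\overline{|r|^2}.
\end{equation}

The vectors $x_a-r_a$ lie in a plane. Choose orthonormal coordinates in this plane so that their average lies on the nonnegative first axis, and write them as $(1-s_a,u_a)$. Then $s_a\ge0$, $u_a^2\le2s_a$, $\bar u=0$ and $0\le\bar s\le1$.

Put $t_a=s_a+|r_a|^2/2$ and $\zeta_a=(t_a/\lambda,u_a/\sqrt\lambda)\in\mathcal Z$. For main types,
\begin{equation}\label{dominate}
1-P_{ab}=s_a+s_b-s_as_b-u_au_b-\ip{r_a}{r_b}\le\lambda\psi_{ab}\le2(t_a+t_b).
\end{equation}
Summing the equality over main types gives
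\[
\sum_{a,b}w_aw_b(1-P_{ab})=M^2\big(2\bar s-\bar s^2-|\bar r|^2\big)\ge M^2\big(2\bar t-\bar s^2-2\overline{|r|^2}\big).
\]
The graph $\Gamma$ has bounded weighted degrees, so \eqref{dominate} also gives $\sum_{ab\in\Gamma}w_aw_b(1-P_{ab})=O(M\bar t)$.

Apply $\log P\le-(1-P)$ to the terms $W_{ab}\log P_{ab}$, and add \eqref{cross}. The terms in $\overline{|r|^2}$ cancel, leaving
\begin{equation}\label{sound}
F_+\le2\theta\sum_{ab\in\Gamma}w_aw_b\log(1-P_{ab})-M^2(2\bar t-\bar s^2)+O(M\bar t).
\end{equation}
The first term is nonpositive, and $\bar s^2\le\bar s\le\bar t$. Comparing with $F_+\ge-O(\theta k\log k)$ shows that $\bar t=O(\theta k^{-1}\log k)$. Consequently $M^2\bar s^2+M\bar t=O(\theta\log^2k)$.

Now substitute \eqref{dominate} and $M^2\bar t=\theta L\sum_aw_a\tau_a$ into \eqref{sound}. This gives
\[
F_+\le2\theta\big(S\log\lambda+\Psi(\zeta)\big)+O(\theta\log^2k).
\]
Set
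\[
\kappa=2L(h_1-h_0)\ge2L,\qquad b_0=2S\log\lambda+2L^2kg^*+2Lh_0e(H).
\]
By \eqref{local} and \eqref{complete}, the error in the lemma is at most $2L\eta\,e(H)+O(\log^2k)\le\kappa\gamma k/8+O(\log^2k)$. For large $k$ this is below $\kappa\gamma k/4$. \qed

\end{document}
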